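# Classifying the Explicit Symmetries of Neural Network Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-dependent symmetry changes the weights of a network while preserving its outputs on a batch. Formulas for such symmetries are known when some layer is at least as wide as the batch, and it has been open what other formulas remain to be found. We answer this question for bias-free tanh and sigmoid networks of any depth, with input and hidden widths at least three, on generic batches of every size. Call a map *explicit* if it is a finite composition of algebraic functions and arbitrary analytic functions of one variable. We prove that every explicit symmetry is, up to permutations and sign flips, a symmetry of one initial subnetwork determined by the widths and the batch size. Known constructions already fill out the level sets of that subnetwork locally. Once the batch is larger than every layer, only permutations and sign flips remain, although the level sets can have nearly full dimension. With slightly larger batches, this also holds for SiLU and the tanh form of GELU, even if analytic functions of many variables are allowed. In this regime, no finite network with analytic activations can represent a nontrivial continuous symmetry exactly.

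## 1 Introduction

Parameter symmetries let one move through weight space without changing what a network computes. They are used to accelerate training, to construct paths between minima, and to explain flat directions of the loss (Zhao et al., 2025). Tanh networks generically have only finitely many symmetries that work on all inputs. Their continuous symmetries must therefore depend on the data.

Formulas for data-dependent symmetries of such networks are scarce. Zhao et al. (2022) give one when the input matrix of a layer is invertible, and Zhao et al. (2023) give one for a single input. Zhao et al. (2026) reach batches smaller than the hidden width, and they train neural action maps to search for more. They leave open whether the known symmetries are complete and how many symmetries a network has. A dimension count suggests that most are still missing. With $p$ parameters, $m$ outputs and $k$ inputs, a generic level set has dimension at least $p-mk$, which stays large long after $k$ passes the width.

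We prove that the missing symmetries have no formula. Our notion of formula includes closed-form expressions, matrix factorizations, and finite neural networks with any analytic activations. The result therefore limits both derivation by hand and exact discovery by learning.

The contributions are:

- A classification of all explicit symmetries, discrete and continuous, of deep tanh and sigmoid networks at every batch size (Theorem 5.1).
- The exact dimension of their orbits, attained by combining two known constructions (Proposition 4.1 and Corollary 5.3).
- For four standard activations, a proof that every symmetry of a large batch, other than a permutation or sign flip, requires a transcendental function of many variables (Theorem 5.2).

## 2 Related Work

**Parameter space symmetry.** Under nondegeneracy conditions, the function computed by a tanh network determines its weights up to permutations and sign flips (Chen et al., 1993; Fefferman, 1994; Vlačić and Bölcskei, 2021). Grohs and Trödler (2026) show that $2p+1$ generic samples suffice. Our rigidity result begins at one sample more than the largest width, where such identifiability generally fails. Our last step compares poles, as in Fefferman's approach.

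**Data-dependent symmetry.** The closest work is Zhao et al. (2026), whose notion of symmetry we use. Section 4 combines their compensating action with the nonlinear general linear action of Zhao et al. (2022). Inverting successive layers after a wide layer also appears in Nguyen (2019). The new part of our classification is the converse. Lanzillotta and Hofmann (2026) construct flat regions on large batches, which are exact for piecewise linear activations and in general approximate for smooth ones.

**Solvability in finite terms.** Removing the last step of a hypothetical formula is Liouville's method, which Rosenlicht (1969) applied to transcendental equations. We use the theorem of Ax (1971) and derive from it a case of the structure theorem of Risch (1979). Compositions of algebraic functions and arbitrary univariate analytic functions were studied by Ostrowski (1920) in connection with Hilbert's thirteenth problem. Some regularity is necessary, since continuous univariate functions and addition represent every continuous function on a cube (Kolmogorov, 1957).

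## 3 Explicit Parameter Space Symmetry

This section fixes the networks and defines the class of transformations to be classified.

### 3.1 Networks and Data-Dependent Symmetry

Fix widths $n_0,\dots,n_L$ with $L\ge2$ and $n_l\ge3$ for $l<L$. Write $n_{\min}$ and $n_{\max}$ for the smallest and largest of $n_0,\dots,n_{L-1}$. For parameters $\theta=(W_1,\dots,W_L)\in\Theta=\mathbb R^p$ and a batch $X\in\mathbb R^{n_0\times k}$, set
$$A_0=X,\qquad Z_l=W_lA_{l-1},\qquad A_l=\sigma(Z_l),\qquad F_X(\theta)=Z_L .$$
Throughout, $X$ is *generic*, meaning that its entries are algebraically independent over $\mathbb Q$. Almost every batch is generic.

The activations we consider have the form
$$\sigma(z)=z^\epsilon\, b,\qquad b=\frac{e+\alpha}{e+1},\qquad e=\exp h(z).$$

| $\sigma$ | $\epsilon$ | $\alpha$ | $h(z)$ |
|---|---|---|---|
| tanh | 0 | $-1$ | $2z$ |
| sigmoid | 0 | 0 | $z$ |
| SiLU | 1 | 0 | $z$ |
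| GELU (tanh form) | 1 | 0 | $2\sqrt{2/\pi}\,(z+0.044715z^3)$ |

A *symmetry* is an analytic map $T\colon U\to\Theta$ on a nonempty connected open set $U\subseteq\Theta$ such that $F_X\circ T=F_X$ and the Jacobian determinant of $T$ is not identically zero. The map may depend on $X$ in any way. Each element of an output-preserving smooth group action is a symmetry wherever it is analytic.

Let $\Gamma$ be the finite group of maps $W_l\mapsto\Pi_lW_l\Pi_{l-1}^{-1}$, where $\Pi_0$ and $\Pi_L$ are identities and the other $\Pi_l$ are permutation matrices. For tanh, signed permutation matrices are allowed. These maps are symmetries for every batch.

### 3.2 Explicit Maps

Let $r\ge1$. A map on $U$ is *$r$-explicit* if its components occur in a finite list of analytic functions on $U$, possibly complex valued, in which each function is one of the following:

1. a coordinate of $\theta$;
2. algebraic over the field generated over $\mathbb C$ by the earlier functions;
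3. $g(w_1,\dots,w_r)$, where the $w_i$ are earlier functions and $g$ is any function analytic near their joint range.

We write *explicit* for 1-explicit. There is no bound on the length of the list, and the functions $g$ may depend on $X$.

Rule 2 covers arithmetic, matrix inversion, and QR and singular value decompositions wherever these are analytic. Rule 3 covers $\exp$, $\log$, $\sigma^{-1}$ and all special functions of one variable. Hence a finite network with analytic activations, normalization and softmax attention computes an explicit map. A network with piecewise analytic activations does so on each piece.

## 4 Building Explicit Symmetries from Known Ones

We first identify the subnetwork on which known constructions work. Define the *cut* $s\in\{1,\dots,L\}$ as follows.

- If $k>n_{\max}$, then $s=1$.
- Otherwise, let $\ell$ be the last index below $L$ with $n_\ell\ge k$. Then $s$ is the first index with $s\ge\ell+2$ and $n_s>n_{s-1}$, or $s=L$ if there is none.

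Thus the cut is the first place where the network widens again after its last wide layer. Put
$$\Psi(\theta)=(Z_s,W_{s+1},\dots,W_L).$$
A map preserves $\Psi$ exactly when it changes only the first $s$ layers and preserves their output. Such a map preserves $F_X$.

Define $d=0$ if $s=1$, and otherwise
$$d=\sum_{l=1}^s n_ln_{l-1}-\rho\,(n_s+k-\rho),\qquad \rho=\min(n_{s-1},n_s,k).$$

**Proposition 4.1 (An explicit action).** *Let $\sigma$ be tanh or sigmoid. Near almost every $\theta$ there are explicit coordinates $(\eta,\tau)\in\mathbb R^{p-d}\times\mathbb R^d$, with explicit inverse, such that $\eta$ and $\Psi$ determine each other. Translations of $\tau$ form a free local action of $\mathbb R^d$ by explicit symmetries, whose orbits are open in the level sets of $\Psi$.*

*Proof.* If $s=1$, then $X$ has rank $n_0$ and $\Psi$ determines $\theta$. Let $s\ge2$. By Lemma A.3(a), all minors of the $W_l$ and $A_l$ are nonzero almost everywhere. Below, subscripts select columns of $W$ and rows of $A$.

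Start with $W=W_{\ell+1}$ and $A=A_\ell$, and choose a set $I$ of $k$ units. Replace the coordinates $W_I$ by $Z_{\ell+1}$. The inverse is the compensation formula
$$W_I=(Z_{\ell+1}-W_{I^c}A_{I^c})A_I^{-1}.$$

Now take $l=\ell+1,\dots,s-1$ in turn. Replace the coordinates $Z_l$ by $A=\sigma(Z_l)$, and write $W=W_{l+1}$. If $n_{l+1}\le n_l$, choose a set $I$ of $n_{l+1}$ units and replace $A_I$ by $Z_{l+1}$. The inverse is $A_I=W_I^{-1}(Z_{l+1}-W_{I^c}A_{I^c})$.

The case $n_{l+1}>n_l$ can occur only for $l=s-1$. Split $W$ into its top square block $S$ and the remaining rows $S'$, and use the coordinates $S$, $S'S^{-1}$ and $SA$. The last two determine $Z_s$ and are determined by it.

In all cases $Z_s$ is described by $\rho(n_s+k-\rho)$ coordinates. Let $\eta$ consist of these and $W_{s+1},\dots,W_L$, and let $\tau$ consist of the rest. ∎

## 5 Completeness of the Known Symmetries

### 5.1 Classification

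The main theorem says that no explicit symmetry does more than this, apart from the finite group $\Gamma$.

**Theorem 5.1 (Classification of explicit symmetries).** *Let $\sigma$ be tanh or sigmoid, and let $X$ be a generic batch of any size. Every explicit symmetry has the form*
$$T=\gamma\circ T_0,\qquad \gamma\in\Gamma,\qquad \Psi\circ T_0=\Psi .$$
*In particular, if $k>n_{\max}$, every explicit symmetry is the restriction of an element of $\Gamma$.*

*Proof sketch.* A formula for $T$ gives a tower of function fields, and the outputs $F_X\circ T=F_X$ are already known at its base. Suppose that the last step introduces $g(w)$. Differentiating formally with respect to the new values fixes the outputs and perturbs the transformed hidden activations. A residue argument shows that the perturbation is governed by functions of $w$ alone.

For these perturbations to cancel in a layer narrower than the batch, its activations and outgoing weights must satisfy two independent algebraic relations over the functions of $w$. Ax's theorem permits only one. The last step can therefore be removed, and by induction so can every step. Above the cut, the new activations are then algebraic over the old weights and activations. Comparing poles identifies them with the old activations up to order and sign. The full proof is in Appendices A–D. ∎

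### 5.2 Functions of Several Variables

On larger batches, even arbitrary analytic functions of many variables do not help.

**Theorem 5.2 (Large batches need many variables).** *Let $\sigma$ be any of the four activations, and let $X$ be generic. If*
$$1\le r<n_{\min}\qquad\text{and}\qquad k>n_{\max}+2r,$$
*then every $r$-explicit symmetry is the restriction of an element of $\Gamma$.*

**Example: two variables suffice at the threshold.** Theorem 5.1 fails for $r=2$. Take a sigmoid network with widths $(n,n,1)$ and $k=n+1$. Let $\lambda$ and $\mu$ span the kernels of $A_1$ and $X$. A row $z$ of $Z_1$ can be replaced by any nearby $z'$ with $\mu\cdot z'=0$ and $\lambda\cdot\sigma(z')=0$. The row space of $A_1$ is then unchanged, so $W_2$ can compensate.

Add a small constant to $z_3$ and solve for $z_1'$ and $z_2'$. With $x=\exp z_1'$ and $\varrho=-\mu_1/\mu_2$, the conditions become
$$c_0+c_1x+c_2x^\varrho+c_3x^{1+\varrho}=0$$
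with explicit coefficients. Dividing by $c_0$ and rescaling $x$ leaves two parameters. Near almost every $\theta$, the implicit function theorem then gives a 2-explicit symmetry outside $\Gamma$.

### 5.3 Consequences for Automatic Discovery

**Corollary 5.3 (The number of explicit symmetries).** *Let $(T_g)$ be a continuous family of symmetries on $U$, indexed by a connected space and containing the identity.*

*(a) If $\sigma$ is tanh or sigmoid and each $T_g$ is explicit, then each $T_g$ preserves $\Psi$. The largest dimension of an orbit of an explicit action is therefore $d$, at almost every $\theta$.*

*(b) Under the hypotheses of Theorem 5.2, if each $T_g$ is $r$-explicit, then each $T_g$ is the identity.*

*Proof.* Fix $\theta$. In (a), Theorem 5.1 leaves finitely many possible values for $\Psi(T_g\theta)$. In (b), Theorem 5.2 leaves finitely many for $T_g\theta$. Continuity makes these values constant. Proposition 4.1 attains the dimension $d$. ∎

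The transition is abrupt. For a tanh network with widths $(4,16,16,2)$, so that $p=352$, we obtain:

| Batch size | Dimension of a generic level set | Largest explicit orbit |
|---|---|---|
| 16 | 320 | 320 |
| 17 | at least 318 | 0 |
| 24 | at least 304 | 0 |

With widths $(784,1024,1024,1024,10)$ and $60{,}000$ generic inputs, the level sets have dimension above $2.3$ million. Yet no continuous symmetry can be built from algebraic functions and analytic functions of $783$ variables.

Zhao et al. (2026) learn maps $a_X(g,\theta)=\theta+b_X(g,\theta)-b_X(I,\theta)$, with $b_X$ a SiLU network. These maps are explicit in $\theta$. Suppose that the target is a tanh or sigmoid network with $k>n_{\max}$, and that such a map is an exact output-preserving action on $\Theta$ of a connected group. By Corollary 5.3 it is trivial, whatever the size of $b_X$. This is consistent with their experiments, which produce approximate actions, often with some weights frozen.

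The obstruction lies in integration. Cramer's rule gives explicit vector fields spanning the kernel of the Jacobian of $F_X$ near a generic point, so the infinitesimal invariance condition has many explicit solutions. For $k>n_{\max}$, none of their nontrivial flows is explicit.

## 6 Discussion

For tanh and sigmoid networks, compensation, the nonlinear general linear action and $\Gamma$ account for everything that an explicit symmetry can do. The width assumptions in earlier constructions cannot be removed by a better formula. On large batches, exact continuous symmetries require a limiting process, such as solving a differential equation.

Genericity cannot simply be dropped. On rational inputs, a two-layer tanh network is algebraic in the exponentials of its incoming weights, so rule 2 solves its level set equations. However, generic batches are dense, so our conclusions hold for any formula that works continuously on an open set of batches.

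We have not treated biases, attention in the target network, the error function form of GELU, or maps defined only on a slice of parameter space. Nor do we bound the size of a network that approximates a symmetry.

# Appendix

## A Function Fields of a Network

This section sets up the fields and proves the independence statements used later.

Fix a point of $U$ at which $T$ has invertible Jacobian. Let $\mathcal M$ be the field of meromorphic germs on $\mathbb C^p$ at that point, with partial derivatives $\partial_i$. All derivations below kill $\mathbb C$. Primes on network quantities refer to the weights $\theta'=T(\theta)$. Since $\theta'$ is another coordinate system, the lemmas about the network also hold with primes.

For a subfield $E$, let $\overline E$ be the set of elements of $\mathcal M$ algebraic over $E$. Call $E$ *closed* if it contains $\mathbb C(\theta)$, equals $\overline E$, and is stable under all $\partial_i$. The *defect* of a finite list $S$ over a field $K$ is
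$$\delta(S/K)=|S|-\operatorname{trdeg}_KK(S).$$
Matrices stand for the lists of their entries. We have
$$\delta(S,S_0/K)=\delta(S_0/K)+\delta(S/K(S_0))\ge\delta(S_0/K)+\delta(S/K).$$

For $w\in\mathcal M^r$, let $C_w$ be the field of all $f$ such that $df$ lies in the $\mathcal M$-span of $dw_1,\dots,dw_r$. Let $\Delta_w$ be the set of vector fields that kill $w$ and have coefficients in the field generated by the $\partial_iw_j$. It has rank at least $p-r$, and its common kernel is $C_w$. For the empty tuple, $C_w=\mathbb C$.

A *gate* is a hidden unit together with a sample. It has values $z,e,b$ as in Section 3.1, and $a=z^\epsilon b$. Each of $e$ and $b$ is a Möbius function of the other. Let $B_l$ be the matrix of values $b$ in layer $l$. Every derivation $D$ satisfies
$$Db=q(b)\,\frac{De}{e},\qquad q(b)=\frac{(1-b)(b-\alpha)}{1-\alpha}.\tag{1}$$
Let $\mathcal H_l$ be the $\mathbb Q$-span of the functions $h(z)$ over the gates of layers $1,\dots,l$.

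**Lemma A.1 (Ax, 1971, Theorem 3).** *Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $C$. Suppose that $\xi y_j=\xi e_j/e_j$ for all $\xi\in\Delta$, and that $y_1,\dots,y_N$ are $\mathbb Q$-linearly independent modulo $C$. Then $\operatorname{trdeg}_CC(y,e)\ge N+\operatorname{rank}(\xi y_j)_{\xi,j}$.*

Adjoining a function that raises this rank also raises the transcendence degree. For $\Delta=\Delta_w$ and $C=C_w$, we therefore obtain
$$\operatorname{trdeg}_CC(\theta,y,e)\ge N+p-r.\tag{2}$$

The next lemma is the standard residue argument of Liouville theory.

**Lemma A.2.** *Let $K'$ be a finite extension of a rational function field $K(c)$ of characteristic zero, and let $D=d/dc$. Suppose that $\sum_j\mu_jDe_j/e_j=Df$ in $K'$, with $\mu_j\in K$. Then $Df=0$. If the $\mu_j$ are $\mathbb Q$-linearly independent, then also $De_j=0$ for all $j$.*

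*Proof.* Work on the smooth complete curve with function field $K'$. The form $\sum\mu_jde_j/e_j$ has only simple poles, whereas $df$ has a multiple pole at each pole of $f$. So $f$ has no poles and $Df=0$. Taking residues gives $\sum\mu_j\operatorname{ord}(e_j)=0$ at every point. For independent $\mu_j$, no $e_j$ has a zero or a pole. ∎

**Lemma A.3 (Independence of gates).** *Let $1\le l<L$.*

*(a) The functions $h(z)$ of layers $1,\dots,l$ are $\mathbb Q$-linearly independent modulo $\mathbb C$. The entries of $\theta,B_1,\dots,B_l$ are algebraically independent over $\mathbb C$, and so are those of $\theta,A_1,\dots,A_l$.*

*(b) Any $\mathbb Q$-linearly independent elements of $\mathcal H_l$, at most $n_{\min}$ in number, have linearly independent differentials.*

*(c) If $C=C_w$ with $r<n_{\min}$, then $\delta(\theta,B_1,\dots,B_l/C)\le2r$ and $\delta(W_{l+1},B_l/C)\le r$.*

*Proof.* (a) Induct on $l$. Suppose that a nontrivial rational combination of the $h(z)$ is constant. Let $Q\neq0$ be its coefficient matrix in the highest layer $m$ that occurs. Its gradient in $W_m$ is $(Q\odot h'(Z_m))A_{m-1}^\top$, where $\odot$ is the entrywise product. This is a polynomial in $W_m$ with constant term $h'(0)QA_{m-1}^\top$. That term is nonzero, because the entries of $A_{m-1}$ are algebraically independent over $\mathbb Q$. This is a contradiction.

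The $h(z)$ lie in $\mathbb C(\theta,B_1,\dots,B_{l-1})$, so (2) with $r=0$ gives the algebraic independence. The $A_m$ generate the same field over $\mathbb C(\theta)$ as the $B_m$.

(b) Put the elements in echelon form according to their highest layer. Their Jacobian is then block triangular. By the gradient formula above, it suffices to show that $Q_1A_{m-1}^\top,\dots,Q_tA_{m-1}^\top$ are linearly independent whenever $Q_1,\dots,Q_t$ are independent rational matrices and $t\le n_{m-1}$.

This holds with a suitable rational matrix in place of $A_{m-1}$: choose its rows one at a time, each reducing the space of linear relations until none is left. It therefore holds for $A_{m-1}$, whose entries are algebraically independent over $\mathbb Q$.

(c) By (b), the space $\Lambda=\mathcal H_l\cap C$ has dimension $\nu\le r$, and a basis of it is algebraically independent over $\mathbb C$. Discard $\nu$ of the $h(z)$ so that the rest are independent modulo $\Lambda$, and hence modulo $C$. Then (2) gives
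$$\delta(\theta,B_1,\dots,B_l/C)\le r+\nu\le2r .$$
Split this list into $S=(W_{l+1},B_l)$ and the remainder $S_0$. Since $\Lambda\subset\mathbb C(S_0)\cap C$, we have $\delta(S_0/C)\ge\nu$. Hence $\delta(S/C)\le r$. ∎

A *logarithmic relation* is an identity
$$\sum_j\mu_j\,\frac{de_j}{e_j}=df\tag{3}$$
in $\mathcal M$, with $\mathbb Q$-linearly independent constants $\mu_j$. Each gate satisfies one, namely $de/e=dh(z)$.

If $\epsilon=0$ and $k>n_0$, each first-layer gate also occurs in a relation with $f=0$. Indeed, any $n_0+1$ columns of $X$ satisfy $\sum\mu_jx_j=0$, where the $\mu_j$ are signed maximal minors. These are $\mathbb Q$-linearly independent because $X$ is generic. As $h$ is linear, each first-layer unit $i$ satisfies
$$\sum_j\mu_jh(z_{ij})=0.\tag{4}$$

**Lemma A.4 (Differentiating in the new values).** *Let $E$ be closed, $w\in E^r$ and $C=C_w$. Let $c_1,\dots,c_N\in C$ be algebraically independent over $E$, and let $D=\partial/\partial c_i$ on $E^+=\overline{E(c_1,\dots,c_N)}$. If (3) holds with $e_j,f\in E^+$, then $R_j=De_j/e_j$, $DR_j$ and $Df$ all lie in $C$.*

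*Proof.* Put $c=c_i$ and $K=E(c_m:m\ne i)$, and fix $\xi\in\Delta_w$. It preserves $K$ and kills $c$, so it preserves $E^+$ and commutes with $D$. By (3), it kills $\omega=\sum\mu_jR_j-Df$.

Consider the field embedding
$$\phi\colon E^+\to E^+((t)),\qquad \phi(x)=\sum_{m\ge0}\frac{t^m}{m!}\,\xi^mx .$$
It fixes $c$ and $\omega$, maps $K$ into $K((t))$, and commutes with $D$ acting on coefficients. With $\tilde e_j=\phi(e_j)/e_j$, the equality $\phi(\omega)=\omega$ reads
$$\sum_j\mu_j\,\frac{D\tilde e_j}{\tilde e_j}=D(\phi(f)-f).$$
All these elements are algebraic over $K((t))(c)$. Moreover, $c$ is transcendental over $K((t))$, since $D$ kills that field and $Dc=1$. Lemma A.2 gives $D\tilde e_j=0$.

The coefficient of $t$ in this equation is $D(\xi e_j/e_j)=\xi R_j$. So $\xi$ kills $R_j$. It then also kills $DR_j$ and $Df=\sum\mu_jR_j-\omega$. ∎

The common kernel of the $\partial/\partial c_i$ in $E^+$ is $E$. We will use this to show that elements lie in $E$.

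## B Rigidity of One Layer

We show that perturbations of the form (1) cannot cancel in the next layer. The first lemma reaches the exact threshold for one variable. The second allows several variables when there are spare samples.

**Lemma B.1 (One variable).** *Let $u\in\mathcal M^{1\times n}$ and $A\in\mathcal M^{n\times k}$, with $3\le n<k$, have jointly algebraically independent entries over $\mathbb C$. Let $C\supseteq\mathbb C$ be a subfield with $\delta(u,A/C)\le1$. Suppose that a derivation $D$ satisfies $D(uA)=0$ and $Da_{ij}=R_{ij}q(a_{ij})$, with $R_{ij},DR_{ij}\in C$. Then $R=0$.*

*Proof.* Suppose that $R\ne0$. After deleting columns we may assume $k=n+1$. Let $\lambda$ be the vector of signed maximal minors of $A$. It spans $\ker A$, and each $\lambda_j$ is nonzero and does not involve column $j$. Define two vectors with entries in $C[A]$:
$$v=-AD\lambda=(DA)\lambda,\qquad \hat v=-AD^2\lambda=(D^2A)\lambda+2(DA)(D\lambda).$$
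Differentiating $(uA)\lambda=0$ twice gives $uv=u\hat v=0$. We will also use
$$D^2a_{ij}=q(a_{ij})\bigl(DR_{ij}+R_{ij}^2\,q'(a_{ij})\bigr).\tag{5}$$
When $R_{ij}\ne0$, this makes $D^2a_{ij}/Da_{ij}$ a polynomial of degree exactly one in $a_{ij}$.

*Case 1: $\delta(A/C)=0$.* The entries of $A$ are indeterminates over $C$. Since $\delta(u/C(A))\le1$, the vectors $v$ and $\hat v$ are linearly dependent.

If $R_{ij}\neq0$, then $v_i$ has degree two in $a_{ij}$. So $v\ne0$, and $uv=0$ forces two entries of $v$ to be nonzero. There are thus rows $i\ne i'$ and columns $j,j'$ with $R_{ij}\ne0$ and $R_{i'j'}\ne0$. We have the polynomial identity
$$\hat v_i\,v_{i'}=\hat v_{i'}\,v_i.\tag{6}$$

Keep $x=a_{ij}$ and $y=a_{i'j'}$ as variables, and substitute a root of $q$, namely $1$ or $\alpha$, for each other entry. We claim that this can be done so that $\lambda_j$ and $\lambda_{j'}$ are nonzero and free of $x$.

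Let $M$ be the $n\times n$ matrix with $1$ on and above the diagonal and $\alpha$ below it. Its determinant is $(1-\alpha)^{n-1}\ne0$. Its $(3,1)$ cofactor is zero, because the corresponding minor has two equal rows. If $j=j'$, fill the other columns with $M$. If $j\ne j'$, fill the columns other than $j'$ with $M$, permuted so that its $(3,1)$ entry is at $(i,j)$. Copy column $j$ into column $j'$, and then restore $x$ and $y$. Now $\lambda_{j'}=\pm\det M$, and $\lambda_j$ takes the value $\pm\det M$ at one value of $y$. This proves the claim.

After the substitution, $Da$ and $D^2a$ vanish for all entries except $x$ and $y$. So (6) becomes
$$\frac{D^2x}{Dx}+2\frac{D\lambda_j}{\lambda_j}=\frac{D^2y}{Dy}+2\frac{D\lambda_{j'}}{\lambda_{j'}} .$$
The first term depends on $x$ and no other term does. This is a contradiction.

*Case 2: $\delta(A/C)=1$.* Now $u$ is algebraically independent over $C(A)$, so $v=\hat v=0$. Then $D\lambda$ is a multiple of $\lambda$, and hence $(DA)\lambda=(D^2A)\lambda=0$.

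Choose a row $a$ of $A$ with $Da\ne0$. The vectors $a$, $Da$ and $D^2a$ have entries in $C(a)$ and annihilate $\lambda$. Write $[\lambda]$ for the ratios of the entries of $\lambda$. We claim that
$$\operatorname{trdeg}_CC(a,[\lambda])\le2n-2.\tag{7}$$

Suppose first that $\delta(a/C)=0$. Since $(Da)\lambda=0$, two entries $Da_j$ and $Da_{j'}$ are nonzero. Take the minor of $(a,Da,D^2a)$ on $j$, $j'$ and a third column, and substitute $1$ for that third entry of $a$. The result is $\pm(Da_jD^2a_{j'}-Da_{j'}D^2a_j)$, which is nonzero by (5). So $[\lambda]$ lies in a projective space of dimension $n-3$ defined over $C(a)$. This gives (7).

Suppose next that $\delta(a/C)=1$. If $Da=\kappa a$, then $\kappa\neq0$, and every entry of $a$ satisfies a quadratic equation over $C(\kappa)$. This contradicts $\operatorname{trdeg}_CC(a)=n>1$. So $a$ and $Da$ are independent, and $[\lambda]$ lies in a projective space of dimension $n-2$ defined over $C(a)$. This again gives (7).

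Each of the other $n-1$ rows satisfies a nontrivial linear equation over $C([\lambda])$. Therefore
$$\operatorname{trdeg}_CC(A)\le 2n-2+(n-1)n=n(n+1)-2,$$
which contradicts $\delta(A/C)=1$. ∎

For a subfield $C\supseteq\mathbb C$, put $K_l=C(\theta,B_1,\dots,B_{l-1})$ and $\delta_l=\delta(B_l/K_l)$. Call a column of $B_l$ *exceptional* if its entries are algebraically dependent over $K_l$. There are at most $\delta_l$ exceptional columns.

**Lemma B.2 (Spare samples).** *Let $D$ be a derivation defined on $W_{l+1}$ and $B_l$, and also on $Z_l$ if $\epsilon=1$. Suppose that the gates of layer $l$ satisfy $De/e\in C$, and also $Dh(z)\in C$ if $\epsilon=1$. Suppose that $D$ kills a set $J$ of columns of $Z_{l+1}$ with $|J|>n_l+\delta_l$. Then*
$$Db_{ij}=0\qquad\text{and}\qquad D(u_iz_{ij}^\epsilon)=0$$
*for every nonexceptional $j\in J$, every $i$, and every row $u$ of $W_{l+1}$.*

*Proof.* Put $R_{ij}=De_{ij}/e_{ij}$. For $j\in J$, equation (1) shows that column $j$ of $B_l$ is a zero of
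$$\Phi_j(t)=\sum_i\Bigl(D(u_iz_{ij}^\epsilon)\,t_i+u_iz_{ij}^\epsilon R_{ij}\,q(t_i)\Bigr).$$
The coefficients lie in $K_l(Du)$, because $Dz=Dh(z)/h'(z)\in K_l$ when $\epsilon=1$. This field has transcendence degree at most $n_l$ over $K_l$. If every $\Phi_j$ with $j\in J$ were nonzero, we would have $\delta_l\ge|J|-n_l$.

So some $\Phi_j$ is the zero polynomial. For that $j$ we get $R_{ij}=0$ and $D(u_iz_{ij}^\epsilon)=0$ for all $i$, which puts $Du$ in $K_l$. All the $\Phi_j$ therefore have coefficients in $K_l$, and those of nonexceptional columns in $J$ must be zero polynomials. ∎

## C Removing the Steps of a Formula

From now on, assume the hypotheses of Theorem 5.1, with $r=1$, or those of Theorem 5.2. There is nothing to prove when $s=L$, so let $s<L$. The definition of the cut gives
$$n_l<k\quad(s-1\le l<L),\qquad\text{and}\qquad n_{s-1}<n_s\quad\text{if }s\ge2.\tag{8}$$

We use three kinds of closed extension of a closed field $E$:

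- an *$r$-step* is a closed field $\overline{E(S)}$ with $S\subset C_w$ for some $w\in E^r$;
- an *integral step* is $\overline{E(c)}$ with $\partial_ic\in E$ for all $i$;
- an *exponential step* is $\overline{E(c)}$ with $c=\exp w$ and $w\in E$.

An exponential step is a 1-step. Adjoining $g(w)$ and all derivatives of $g$ at $w$ gives an $r$-step. Hence $\theta'$ and all primed gates lie in a finite tower of $r$-steps over any closed field.

For $s<m\le L$, let $\mathcal T_m$ consist of the entries of
$$Z_s',\qquad B_s',\dots,B_{m-1}',\qquad W_{s+1}',\dots,W_m',$$
except that $Z_s'$ is omitted when $s=1$ and $\epsilon=0$. The field $\mathbb C(\mathcal T_m)$ contains $Z'_l$ for $s<l\le m$. Each primed gate of layers $s,\dots,m-1$ occurs in a logarithmic relation within this field. When $Z_s'$ is omitted, the first-layer relations come from (4).

**Proposition C.1 (Descent).** *If a closed field $E$ contains the entries of $Z_m'$, then it contains $\mathcal T_m$.*

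*Proof.* By induction on the length of a tower, it suffices to treat the case in which $\mathcal T_m$ lies in a single $r$-step over $E$. We treat integral and exponential steps along the way. For those we may assume $c\notin E$.

*(i) Integral steps, $\epsilon=0$.* The derivation $D=d/dc$ commutes with all $\partial_i$. For each relation (3), the element $\kappa=\sum\mu_jDe_j/e_j-Df$ is therefore constant. Lemma A.2, applied to $f+\kappa c$, gives
$$De_j=0,\qquad Df\in\mathbb C.\tag{9}$$
So $DA_l'=0$ for $s\le l<m$, and $DZ_l'$ is a constant matrix for $\max(s,2)\le l\le m$.

For $l>s$ we have $DZ_l'=(DW_l')A_{l-1}'$. By (8) and Lemma A.3(a), the matrix $A_{l-1}'$ has full row rank, and its row space contains no nonzero constant vector. Hence $DW_l'=0$.

If $s\ge2$, put $P=DZ_s'$ and $n=n_{s-1}$. By (8), every entry of $Z_s'=W_s'A_{s-1}'$ lies in a minor of size $n+1$, and that minor vanishes. Applying $D$ gives $\sum P_{ij}\operatorname{cof}_{ij}(Z_s')=0$, summed over the minor. The entries of $W_s'$ and $A_{s-1}'$ are algebraically independent, so this identity holds with any matrix of rank at most $n$ in place of $Z_s'$. Choosing matrices with a single nonzero cofactor gives $P=0$. Thus $D$ kills $\mathcal T_m$, and $\mathcal T_m\subset E$.

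*(ii) 1-steps, $\epsilon=0$.* Let $C=C_w$ and $E_m=E$. Descend through $l=m-1,\dots,s$. Suppose that $E_{l+1}$ is obtained from $E$ by integral steps and contains $Z_{l+1}'$.

Choose $c_1,\dots,c_N\in C$, algebraically independent over $E_{l+1}$, with $\mathcal T_m\subset\overline{E_{l+1}(c_1,\dots,c_N)}$. By Lemmas A.4 and A.3(c), each $\partial/\partial c_i$ satisfies the hypotheses of Lemma B.1 for $A_l'$ and a row of $W_{l+1}'$. It therefore kills $A_l'$. So $A_l'$ has entries in $E_{l+1}$. So does $W_{l+1}'$, since $A_l'$ has full row rank.

Because $dh(z')=de'/e'$, we can adjoin $Z_l'$ by integral steps. Call the result $E_l$. At the end $\mathcal T_m\subset E_s$, and (i) removes the integral steps one at a time. This completes the proof in the setting of Theorem 5.1.

*(iii) Integral and exponential steps, $\epsilon=1$.* Here $s=1$. For an integral step, (9) holds as before. For an exponential step, use $D=c\,d/dc$, which commutes with all $\partial_i$. Then $\kappa=De'/e'-Dh(z')$ is constant for each gate. Lemma A.2, applied to $De'/e'-\kappa Dc/c=Dh(z')$, gives $Dh(z')=0$. In both cases, $De'/e'$ and $Dh(z')$ are constants.

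Suppose that $DZ_{l+1}'=0$, as is true for $l=m-1$. Apply Lemma B.2 with $C=\mathbb C$, so that $\delta_l=0$. It gives $DB_l'=0$ and, for each row $u$ of $W_{l+1}'$,
$$\frac{Du_i}{u_i}=-\frac{Dh(z_{ij}')}{z_{ij}'\,h'(z_{ij}')}\qquad\text{for all }j .$$
The numerators on the right are constants, and any two of the $z_{ij}'$ are algebraically independent by Lemma A.3(b). So the numerators vanish, and $DZ_l'=0$ and $DW_{l+1}'=0$. By downward induction, $D$ kills $\mathcal T_m$.

*(iv) $r$-steps, $k>n_{\max}+2r$.* Again $s=1$. Define $\delta_l$ and the exceptional columns for the primed network and $C=C_w$. Lemma A.3(c) gives $\sum_l\delta_l\le2r$. Let $J_m$ be the set of all columns, and obtain $J_l$ from $J_{l+1}$ by deleting the exceptional columns of $B_l'$. Then
$$|J_{l+1}|>n_l+\delta_l,\qquad |J_1|>n_{\max}.$$

Repeat the construction in (ii), using Lemma B.2 in place of Lemma B.1. If $E_{l+1}$ contains the columns $J_{l+1}$ of $Z_{l+1}'$, then it contains the columns $J_l$ of $B_l'$. Integral steps then give a field $E_l$ that contains the corresponding $h(z')$, and hence the columns $J_l$ of $Z_l'$.

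The final field $E_1$ contains the columns $J_1$ of $A_{l-1}'$ and $Z_l'$ for all $l\le m$. These columns of $A_{l-1}'$ have full row rank, so $E_1$ contains $W_1',\dots,W_m'$. Thus $\mathcal T_m$ is reached from $E_1$ by exponential steps. Parts (i)–(iii) remove these steps and then the integral steps. ∎

## D Identifying the Transformed Layers

Descent shows that the transformed gates above the cut are algebraic over the original network. It remains to identify them.

**Proposition D.1.** *Let $s\le l<L$, and suppose that $Z_{l+1}'=Z_{l+1}$. Then $Z_l'=\Pi Z_l$ and $W_{l+1}'=W_{l+1}\Pi^{-1}$ for a permutation matrix $\Pi$, possibly signed if $\sigma=\tanh$.*

*Proof.* Write $n=n_l$, $A=A_l$ and $A'=A_l'$. The field $E=\overline{\mathbb C(\theta,B_1,\dots,B_l)}$ is closed and contains $Z_{l+1}$. By Proposition C.1, it contains $\mathcal T_{l+1}$.

*Step 1: the new exponentials are monomials.* Suppose that functions $y_1,\dots,y_N$ have exponentials in $E$ and are $\mathbb Q$-linearly independent modulo $\mathcal H_l+\mathbb C$. By (2) with $r=0$ and Lemma A.3(a), they are algebraically independent over $E$.

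It follows that $h(z')\in\mathcal H_l+\mathbb C$ for each primed gate of layer $l$. This is immediate when $z'\in E$. The only other case is $l=1$ and $\epsilon=0$. There, choose among the terms $h(z_{ij}')$ of (4) a basis $(y_\beta)$ modulo $\mathcal H_1+\mathbb C$, and write $h(z_{ij}')\equiv\sum_\beta Q_{j\beta}y_\beta$ with $Q$ rational. By (4) and algebraic independence, $\sum_j\mu_jQ_{j\beta}=0$ for all $\beta$. So $Q=0$, as required.

Let $K=\overline{\mathbb C(W_1,\dots,W_l,B_1,\dots,B_{l-1})}$. It contains $\mathcal H_l$, and hence the entries of $Z_l$ and $Z_l'$. From here on, indices $ij$ refer to layer $l$. For a common denominator $N$ of the rational coefficients, put $t_{ij}=\exp(h(z_{ij})/N)$. These are algebraically independent over $K$, and
$$e_{ij}=t_{ij}^N,\qquad e_{ij}'=\gamma_{ij}\,t^{m_{ij}},\qquad \gamma_{ij}\in K^\times,\quad m_{ij}\in\mathbb Z^{nk}.$$

*Step 2: the row spaces agree and the exponents are independent.* For a row $u$ of $W_{l+1}$, the vector $uA$ lies in the row space of $A'$. The entries of $u$ are algebraically independent over $K(t)$, which contains the entries of $A$ and $A'$. So every row of $A$ lies in the row space of $A'$, and the two row spaces are equal.

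Suppose that the $nk$ vectors $m_{ij}$ are linearly dependent. Then some $K$-derivation $D$ of $K(t)$ kills $A'$ and has $De_{ij}=R_{ij}e_{ij}$ for a nonzero rational matrix $R$. Restrict to $n+1$ columns on which $R\ne0$, and let $\lambda$ be the vector of signed maximal minors of $A$ there. It is proportional to the corresponding vector for $A'$, which $D$ kills. Hence $(DA)\lambda=0$. But the $i$th entry of $(DA)\lambda$ has degree two in $b_{ij}$ whenever $R_{ij}\ne0$. So the $m_{ij}$ are independent.

*Step 3: matching poles.* Extend scalars to an algebraic closure of $K$, and work in the Laurent polynomial ring in $t$. A *binomial prime* is an element $t^m-\gamma$ with $m$ primitive and $\gamma\ne0$, taken up to units. Each $1+e_{ij}'$ is, up to a unit, a product of distinct binomial primes with $m$ parallel to $m_{ij}$. So a prime divides at most one of the $1+e_{ij}'$.

Let $J$ be a set of $n$ columns, let $A'_J$ be the corresponding square matrix, and let $\mathfrak p$ be a binomial prime. We claim that
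$$\operatorname{ord}_{\mathfrak p}\det A_J'=\begin{cases}-1&\text{if }\mathfrak p\text{ divides some }1+e_{ij}'\text{ with }j\in J,\\ \ \ 0&\text{otherwise.}\end{cases}\tag{10}$$
The monomial map $t\mapsto(e_{ij}')_{i,\,j\in J}$ is surjective by Step 2. The image $Y$ of $\{\mathfrak p=0\}$ is therefore either the whole torus or a coset of a subtorus of codimension one.

In the first case of (10), $Y=\{e_{ij}'=-1\}$. The entry $a_{ij}'$ has a simple pole along $\mathfrak p$. The other entries are regular and algebraically independent there, so its cofactor is nonzero. The order is thus $-1$.

In the second case, all entries are regular along $\mathfrak p$. Suppose that the determinant vanishes there. The entrywise Möbius maps $e'\mapsto a'$ identify the part of the torus where no $e'$ equals $-1$ with a Zariski open set $O$ of $n\times n$ matrices. Since the determinant is irreducible, $Y$ corresponds to the set of all singular matrices in $O$. Some nontrivial monomial in the $e'$ is then constant on that set. But the set contains all matrices of $O$ in which two chosen rows are equal, so the monomial involves no other row. As $n\ge3$, it involves no row at all. This contradiction proves (10).

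Formula (10) also holds without primes, by the same proof. Since the row spaces agree, $\det A_J'/\det A_J$ does not depend on $J$. As $n<k$, a set $J$ can be chosen to contain any given column and omit any other. Comparing orders therefore shows that, for each $j$, the products $\prod_i(1+e_{ij}')$ and $\prod_i(1+e_{ij})$ have the same prime factors.

Sort these factors by the direction of their exponent. We find a permutation $\pi_j$ such that $1+e_{ij}'$ is a unit times $1+e_{\pi_j(i)j}$. Hence $e_{ij}'=e_{\pi_j(i)j}^{\pm1}$. The pre-activations are real at real parameters, and $h$ is odd and strictly increasing. Therefore
$$z_{ij}'=\pm z_{\pi_j(i)j}.$$

*Step 4: one permutation for all samples.* We can now write
$$a_{ij}'=\varsigma_{ij}\,a_{\pi_j(i)j}+\kappa_{ij},\qquad \varsigma_{ij}=\pm1,\quad \kappa_{ij}\in K .$$
For a plus sign in Step 3, $(\varsigma,\kappa)=(1,0)$. For a minus sign, it is $(-1,0)$ for tanh, $(-1,1)$ for sigmoid, and $(1,-z)$ for SiLU and GELU.

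Take any $n+1$ columns, with vector of signed minors $\lambda$. The equation $\sum_ja_{ij}'\lambda_j=0$ is a polynomial identity over $K$ in the entries of $A$. Each $\lambda_j$ has degree one in every row of $A$. Separating terms by their degrees in the rows gives
$$\sum_j\kappa_{ij}\lambda_j=0,\qquad \sum_{j:\ \pi_j(i)=c}\varsigma_{ij}\,a_{cj}\lambda_j=0\quad\text{for every row }c .$$
The minors are linearly independent, so $\kappa=0$. This excludes minus signs except for tanh.

With row $c$ fixed and the other rows varying, $\lambda$ ranges over all vectors annihilated by row $c$. The coefficient vector in the second identity is therefore proportional to row $c$. Hence neither $\pi_j(i)$ nor $\varsigma_{ij}$ depends on $j$.

We conclude that $Z_l'=\Pi Z_l$ and $A'=\Pi A$. Since $A$ has full row rank, $W_{l+1}'A'=W_{l+1}A$ gives $W_{l+1}'=W_{l+1}\Pi^{-1}$. ∎

**Proof of Theorems 5.1 and 5.2.** If $s=L$, then $\Psi=F_X$ and we take $T_0=T$. Otherwise, start from $Z_L'=Z_L$ and take $l=L-1,\dots,s$ in turn. Apply Proposition D.1, and compose $T$ with the element
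$$(W_l,W_{l+1})\mapsto(\Pi^{-1}W_l,\ W_{l+1}\Pi)$$
of $\Gamma$. The result is again an $r$-explicit symmetry. It satisfies $Z_l'=Z_l$ and $W_{l+1}'=W_{l+1}$, and its higher layers are unchanged.

At the end we have $T=\gamma\circ T_0$ with $\gamma\in\Gamma$ and $\Psi\circ T_0=\Psi$ as germs. The identity extends to the connected set $U$ by analyticity. If $k>n_{\max}$, then $s=1$ and $X$ has rank $n_0$. In that case $\Psi$ is injective, so $T_0$ is the identity. ∎
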